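# Reproducible Solutions for Stochastic Continuous Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone DR-submodular function over a convex set from stochastic gradients. Known high-probability bounds say that a run rarely has low value. They do not say that two runs agree, and standard methods can return opposite vertices however long they are run. We ask which approximation ratios are compatible with an output that concentrates around a single point, when runs share no randomness. The threshold is exactly $1-1/e$. For every fixed smaller ratio, $\tilde\Theta(\kappa^2\gamma^{-2}\log(1/\delta))$ stochastic gradients are necessary and sufficient to land within relative distance $\gamma$ of one point with probability $1-\delta$. Here $\kappa$ is the gradient scale relative to the optimum. The bound is dimension-free, and it needs neither Lipschitz gradients nor light-tailed noise. For every larger ratio no number of samples suffices, even on coverage problems of constant dimension that are otherwise easy to solve.

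## 1 INTRODUCTION

Continuous DR-submodular functions model diminishing returns in problems such as budget allocation, and they include the multilinear extensions of submodular set functions [5]. In the stochastic setting the goal is to solve

$$
OPT=\max_{x\in\mathcal C}F(x),\qquad F(x)=\mathbb E_{z\sim P}[\tilde F(x,z)], \tag{1}
$$

where $\mathcal C$ is convex and $F$ is monotone and DR-submodular. Projected Gradient Ascent (PGA) attains $OPT/2$ in expectation, up to a vanishing error [13]. Stochastic Continuous Greedy (SCG) [18], SCG++ [15] and boosted PGA [21] attain $(1-1/e)OPT$.

Becker, Gao, Zadouri and Mirzasoleiman [4] observed that the results of these methods vary widely from run to run. They responded with high-probability lower bounds on the objective value. Such bounds limit the harm that the variation can do, but they leave the variation in place. Two analysts who solve the same budget problem may both meet the guarantee while funding disjoint sets of channels.

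In this paper we ask whether the variation itself can be removed, and what that costs in approximation ratio. For concave $F$ one averages independent runs and applies Jensen's inequality. For DR-submodular $F$, the average of good solutions can lose a factor $1-1/e$, so averaging the best existing methods guarantees only $(1-1/e)^2\approx0.40$. We need a method whose *expected solution* is good, and a good expected value does not imply this.

Our contributions are the following.

- We give a method, Branching Continuous Greedy (BCG), whose expected solution has value at least $(1-1/e-\epsilon)OPT$. Its output has sub-Gaussian deviations around that point, even when the noise has only finite variance.
- For each fixed $\epsilon$, its sample complexity is optimal up to a polylogarithmic factor in $\kappa$. The lower bound already holds for linear objectives.
- No algorithm with a ratio above $1-1/e$ has a concentrated output on all instances. The obstruction is topological, so unlimited samples and computation do not remove it.

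**Table 1.** Stochastic gradients needed for an $\alpha$-approximation that lies within $\gamma D$ of a fixed point with probability $1-\delta$. Here $\alpha$ is fixed, $\gamma$ and $\delta$ are small, and $\kappa$ is large.

| Ratio | Number of queries | Reference |
|---|---|---|
| $\alpha<1-1/e$ | $\kappa^2\gamma^{-2}\log(1/\delta)\cdot\mathrm{polylog}(\kappa)$ suffice | Corollary 1 |
| $\alpha>0$ | $\Omega(\kappa^2\gamma^{-2}\log(1/\delta))$ are needed | Theorem 2 |
| $\alpha>1-1/e$ | no number suffices | Theorem 3 |

## 2 RELATED WORK

**Stochastic continuous submodular maximization.** The guarantees in [4, 13, 15, 18, 21] concern objective values. We know of no earlier concentration guarantee for the returned point in Problem (1). The factor lost by averaging is the correlation gap [1, 6], and our Lemma 1 is a continuous form of the Poisson-clock argument of Calinescu, Chekuri, Pál and Vondrák [6].

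**Reproducible optimization and learning.** The closest work is that of Ahn et al. [2], who measure reproducibility by the distance between independent runs. For convex problems solved to accuracy $\epsilon$ with $T$ stochastic gradients, they obtain squared distance $\Theta(1/(T\epsilon^2))$. Zhang et al. [20] extend this study to convex–concave problems. We use a high-probability form of their notion for a nonconvex class. It is an approximate version of pseudo-determinism [12], and it differs from replicability [14], where the runs share a random seed. Fixed-point theorems have given impossibility results for replicable learning [7, 9], and Theorem 3 follows that idea. Its objective is the familiar symmetry-gap example [19].

**Stable submodular maximization.** Sensitivity [16] measures how the output *distribution* moves when the input changes, and that distribution may itself be widely spread. Consistency [3, 10] limits the changes to a maintained solution as elements arrive. Neither asks independent noisy runs to agree.

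## 3 BACKGROUND AND PROBLEM FORMULATION

**Continuous submodular functions.** Let $\mathcal X=\prod_{r=1}^d[0,a_r]$, and let $\mathcal C\subseteq\mathcal X$ be nonempty, compact and convex. The function $F:\mathcal X\to\mathbb R_+$ is continuously differentiable, monotone and DR-submodular. That is, $\nabla F(x)\ge\nabla F(y)\ge0$ whenever $x\le y$. Inequalities, $\wedge$ and $\vee$ act coordinatewise, norms are Euclidean, and $\Delta_d$ is the probability simplex.

**Assumption 1.** Every $x\in\mathcal C$ has $\|x\|\le D$.

**Assumption 2.** A query at $x\in\mathcal X$ uses fresh randomness and returns $g$ with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g\|^2\le G^2$.

If the noise has variance at most $\sigma^2$, one can take $G^2=\|\nabla F(0)\|^2+\sigma^2$. Algorithms know $\mathcal X,\mathcal C,D,G$, and may query anywhere in $\mathcal X$.

**Reproducible maximization.** An algorithm with output $X\in\mathcal C$ is *$(\alpha,\gamma,\delta)$-reproducible* on an instance if there is a deterministic point $\bar x$ such that

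$$
\mathbb P\big(F(X)\ge\alpha\, OPT\ \text{ and }\ \|X-\bar x\|\le\gamma D\big)\ge1-\delta .
$$

The probability covers both the oracle and the algorithm. The point $\bar x$ may depend on the whole instance, including the noise law. Two independent runs are then within $2\gamma D$ of each other with probability at least $1-2\delta$.

Let $T^*(\alpha,\gamma,\delta,\kappa)$ be the smallest query budget with which some algorithm is $(\alpha,\gamma,\delta)$-reproducible on every instance, in every dimension, that satisfies $GD\le\kappa\,OPT$.

**Extension to the orthant.** For $x\in\mathbb R_+^d$ we write $F(x)$ for $F(x\wedge a)$. In Section 4.1 and its proofs, $\nabla F(x)$ denotes the gradient at $x\wedge a$ with the coordinates where $x_r\ge a_r$ set to zero. This field is nonnegative and nonincreasing, and one query estimates it as in Assumption 2. For $y\ge0$, the Lipschitz function $s\mapsto F(x+sy)$ has right derivative $\langle\nabla F(x+sy),y\rangle$. Hence, for $x,y\ge0$,

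$$
\langle\nabla F(x+y),y\rangle\le F(x+y)-F(x)\le\langle\nabla F(x),y\rangle, \tag{2}
$$

$$
0\le F(x+y)-F(x)\le F(y). \tag{3}
$$

## 4 REPRODUCIBILITY BOUNDS FOR STOCHASTIC CONTINUOUS SUBMODULAR MAXIMIZATION

### 4.1 Branching Continuous Greedy

We start with a substitute for Jensen's inequality. It compares a sum of means with a randomly thinned sum of samples.

**Lemma 1.** *Let $V_1,\dots,V_k$ be bounded random vectors in $\mathbb R_+^d$. Let $B_1,\dots,B_k$ be Bernoulli variables with mean $1-e^{-\lambda}$, where $\lambda>0$. If all of these are independent, then*

$$
F\Big(\lambda\sum_j\mathbb EV_j\Big)\ge\mathbb E\,F\Big(\sum_jB_jV_j\Big).
$$

The case $k=\lambda=1$ gives $F(\mathbb EV)\ge(1-1/e)\mathbb EF(V)$, the guarantee for plain averaging. To avoid this loss we take $k$ large and $\lambda$ small, and choose the *laws* of the $V_j$ greedily. The lemma requires independence. Stage $j$ must therefore do well against the laws of the earlier stages, without seeing the outcomes that will be combined with its own. It learns those laws by running the earlier stages afresh.

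Rescale so that $D=G=1$. Given integers $k\ge4$ and $N\ge1$ and an accuracy $\tau\in(0,1/3]$, put

$$
h=k^{-1/2},\qquad p=1-e^{-h},\qquad \ell=\log(1/\tau),\qquad \eta=h/\ell,
$$

$$
K=\lceil k\ell^2\rceil,\qquad b=\lceil4(K+1)/\tau^2\rceil,\qquad M=\lceil2k^2\log(2kb)\rceil .
$$

For $u,v\ge0$ let $H(u,v)=\sum_ru_r^{1+\eta}v_r^{1-\eta}$, which is concave in $v$.

> **Stage$(j)$.** Set $x_0=0$. For $t=0,\dots,K-1$:
>
> 1. For each $i<j$, make $M$ fresh independent calls to Stage$(i)$. Their outputs form the pool $\mathcal P_i$.
> 2. Given the pools, draw $b$ independent points $x_t+h\sum_{i<j}B_iy_i$. Here the $B_i\sim\mathrm{Bernoulli}(p)$ and $y_i\sim\mathrm{Uniform}(\mathcal P_i)$ are independent. Query the oracle once at each point.
> 3. Let $\hat w_t$ be the projection of the average answer onto $\{w\ge0:\|w\|\le1\}$. Set $u_t=\hat w_0\wedge\dots\wedge\hat w_t$.
> 4. Choose $v_t\in\arg\max_{v\in\mathcal C}H(u_t,v)$ by a fixed measurable rule. Set $x_{t+1}=x_t+hv_t/K$.
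>
> Return $x_K/h\in\mathcal C$.
>
> **BCG.** For each $j=1,\dots,k$, make $N$ independent calls to Stage$(j)$. Return the average $X$ of the $kN$ outputs.

The difficulty is the branching. A stage based on stochastic gradient ascent would take about $\tau^{-2}$ steps, each with fresh recursive calls, for a total cost of about $\tau^{-2k}$. The next two lemmas keep both the pool size $M$ and the number of steps $K$ polylogarithmic in $1/\tau$. The large batch size $b$ then enters the cost only once.

Let $\nu_j$ be the law of the output of Stage$(j)$. Write $S_j=h\sum_{i\le j}B_iY_i$, with independent $B_i\sim\mathrm{Bernoulli}(p)$ and $Y_i\sim\nu_i$, and let $S_0=0$.

**Lemma 2.** *Fix $j$ and $x\ge0$, and let $w=\mathbb E\nabla F(x+S_{j-1})$. The estimate $\hat w$ formed by steps 1–3 at $x$ satisfies*

$$
e^{-h}w-\xi\le\hat w\le e^hw+\xi
$$

*for a random vector $\xi\ge0$ with $\mathbb E\|\xi\|^2\le4/b$.*

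Small pools suffice because a summand can only lower the gradient, and thinning usually removes that summand.

**Lemma 3.** *Let $u_0\ge\dots\ge u_K\ge0$ with $\|u_0\|\le1$, and let $v_t$ maximize $H(u_t,\cdot)$ over $\mathcal C$. Then for every $y\in\mathcal C$,*

$$
\frac1K\sum_{t=0}^{K-1}\langle u_{t+1},v_t\rangle\ge e^{-3h}\langle u_K,y\rangle-3\tau .
$$

Each direction is scored by the gradient at the *end* of its step, which is why no smoothness constant appears. The function $H$ is a weighted fairness utility of the kind used in [17]. Greedy methods with few rounds are also known for matroid and packing constraints [8, 11].

**Theorem 1.** *Under Assumptions 1 and 2, let $X$ be the output of BCG. Put $\bar x=\mathbb EX$ and*

$$
\beta=\Big(1-\frac1e-\frac7{\sqrt k}\Big)OPT-5\tau GD .
$$

*The point $\bar x$ does not depend on $N$, and $F(\bar x)\ge\beta$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

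$$
F(X)\ge\beta-OPT\sqrt{\frac{\log(2/\delta)}{2N}}
\qquad\text{and}\qquad
\|X-\bar x\|\le D\,\frac{1+\sqrt{\log(2/\delta)}}{\sqrt{kN}} .
$$

*BCG makes at most $Nb(1+KM)^k=N\tau^{-2}(k\log(1/\tau))^{O(k)}$ queries.*

The proofs are in Appendices A.1–A.4. Since $|F(X)-F(\bar x)|\le G\|X-\bar x\|$, the value also concentrates on both sides.

**Corollary 1.** *For $\epsilon\in(0,1/2]$, $\gamma,\delta\in(0,1)$ and $\kappa\ge3$,*

$$
T^*(1-1/e-\epsilon,\gamma,\delta,\kappa)\le\frac{\kappa^2\log(2/\delta)}{\gamma^2}\Big(\frac{\log\kappa}{\epsilon}\Big)^{O(1/\epsilon^2)} .
$$

To see this, take $k=\lceil441/\epsilon^2\rceil$, $\tau=\epsilon/(15\kappa)$ and $N=\lceil5(\epsilon^{-2}+\gamma^{-2})\log(2/\delta)\rceil$. Each of the three losses in value is then at most $\epsilon\,OPT/3$, and the distance is at most $\gamma D$.

### 4.2 A Matching Lower Bound

**Theorem 2.** *For $\alpha\in(0,1]$, $\gamma\le\alpha/8$, $\delta<1/4$ and $\kappa\ge3$,*

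$$
T^*(\alpha,\gamma,\delta,\kappa)\ge\frac{\alpha^3}{4000}\cdot\frac{\kappa^2}{\gamma^2}\log\frac1{4\delta}.
$$

*The bound holds even if $F$ is known to be linear.*

This is a counterpart, for approximation ratios, of the statistical lower bound in [2]. The proof is in Appendix A.5. For every fixed $\alpha<1-1/e$, it shows that Corollary 1 has the optimal dependence on $\gamma$ and $\delta$, and the optimal dependence on $\kappa$ up to logarithms.

### 4.3 Impossibility above $1-1/e$

Let $\mathcal X=[0,1]^d$ and $\mathcal C=\Delta_d$. For $\theta\in[0,1]^d$ with $\max_r\theta_r=1$, consider the coverage problem

$$
\tilde F(x,z)=1-\prod_r(1-z_rx_r),\qquad z_r\sim\mathrm{Bernoulli}(\theta_r)\ \text{independently}, \tag{4}
$$

with oracle $\nabla\tilde F(x,z)$. Here $F_\theta(x)=1-\prod_r(1-\theta_rx_r)$, $OPT=D=1$ and $G=\sqrt d$. The objective is smooth and the noise is bounded.

Without reproducibility these problems are easy. Queries at the origin reveal $z$, so $O(\epsilon^{-2}\log(d/\delta))$ of them identify a vertex of value at least $1-\epsilon$.

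**Theorem 3.** *Consider any algorithm that stops almost surely on every instance (4). There is a $\theta$ for which its output satisfies*

$$
\mathbb EF_\theta(X)\le1-\frac1e+\frac1{2d}+\frac12\,\mathbb E\|X-\mathbb EX\|^2,
$$

*and, for every $\epsilon>0$ and every $c\in\mathbb R^d$,*

$$
\mathbb P\Big(F_\theta(X)\ge1-\frac1e+\epsilon\ \text{ and }\ \|X-c\|\le\sqrt{\epsilon/2}\Big)\le\frac1{\sqrt{\epsilon d}} .
$$

*In particular, $T^*(1-1/e+\epsilon,\gamma,\delta,\kappa)=\infty$ whenever $\gamma\le\sqrt{\epsilon/2}$, $\delta\le1/2$ and $\kappa^2\ge\lceil5/\epsilon\rceil$.*

Up to the term $1/(2d)$, any surplus over $1-1/e$ on this instance forces a variance of at least twice that surplus. The proof is in Appendix A.6.

## 5 EXAMPLES

We report no experiments. Two closed-form instances show why a new method is needed.

**Longer runs need not agree.** Take $F(x)=x_1+x_2-x_1x_2$ on $[0,1]^2$, with $\mathcal C=\Delta_2$. Let the oracle be exact off the diagonal. On the diagonal it adds $(\zeta,-\zeta)$, with $\zeta$ uniform on $[-1,1]$. Since $\partial_1F-\partial_2F=x_1-x_2$, every later gradient favors the coordinate that the first one favored.

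SCG therefore returns each vertex with probability $1/2$, for every horizon. PGA and boosted PGA, started at the midpoint with steps $2/\sqrt t$, converge to each vertex with probability $1/2$.

**Averaging can lose the full factor.** On the simplex in the variables $(x_1,\dots,x_d,y)$, let

$$
F(x,y)=q\Big(1-(1-y)\prod_r(1-x_r)\Big)+(1-q)y,\qquad q\in(0,1).
$$

Then $OPT=1$. At the point $x=se_i$, $y=0$, the partial derivatives are $q$ in $x_i$, $q(1-s)$ in every other $x_r$, and $1-qs$ in $y$.

PGA uses $s=1$, so every $e_i$ is stationary when $q=1/2$. Boosted PGA averages over $s\in[0,1]$ with density $e^s/(e-1)$, whose mean is $1/(e-1)$. Every $e_i$ is then stationary when $q=1-1/e$.

The average of the $e_i$ has value $q(1-(1-1/d)^d)$. As $d$ grows, this tends to $(1-1/e)/2$ for PGA and to $(1-1/e)^2$ for boosted PGA.

## 6 CONCLUSION

The run-to-run variation in stochastic DR-submodular maximization can be removed at every ratio below $1-1/e$, and at no ratio above it. At a fixed ratio below the threshold, the sample cost matches that of linear objectives up to logarithms.

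Two questions remain open. We do not settle the ratio $1-1/e$ itself. We also do not know whether the exponential dependence on $1/\epsilon$ in Corollary 1 is necessary. That dependence makes BCG, as stated, impractical.

## A ADDITIONAL PROOFS

In A.2–A.4 we use the normalization $D=G=1$. Note that $0<\eta\le h\le1/2$ and $\tau^\eta=e^{-h}$.

### A.1 Proof of Lemma 1

Fix $x\ge0$ and one of the vectors $V$, and let $\psi(s)=F(x+s\,\mathbb EV)$. By (2) and monotonicity, for almost every $s$,

$$
\psi'(s)=\mathbb E\langle\nabla F(x+s\,\mathbb EV),V\rangle\ge\mathbb EF(x+s\,\mathbb EV+V)-\psi(s)\ge\mathbb EF(x+V)-\psi(s).
$$

Multiplying by $e^s$ and integrating over $[0,\lambda]$ gives

$$
F(x+\lambda\,\mathbb EV)\ge e^{-\lambda}F(x)+(1-e^{-\lambda})\,\mathbb EF(x+V)=\mathbb EF(x+BV).
$$

Now replace $\lambda\,\mathbb EV_j$ by $B_jV_j$ for one $j$ at a time, conditioning on the summands already replaced. ∎

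### A.2 Proof of Lemma 2

Let $\bar w$ be the mean of one oracle answer given the pools. Both $w$ and $\bar w$ lie between $0$ and $\nabla F(x)$, and $\|\nabla F(x)\|\le1$. The projection therefore does not increase the distance to $\bar w$, and $\mathbb E\|\hat w-\bar w\|^2\le1/b$.

Call coordinate $r$ *bad* if $\bar w_r\notin[e^{-h}w_r,e^hw_r]$. To bound the probability of this, define for $0\le i<j$

$$
W_i=\mathbb E\Big[\partial_rF\Big(x+h\sum_{m<j}B_my_m\Big)\Bigm|\text{pools}\Big].
$$

Here $y_m$ is uniform on $\mathcal P_m$ for $m\le i$, and is a fresh draw from $\nu_m$ for $m>i$. Thus $W_0=w_r$ and $W_{j-1}=\bar w_r$.

Fix $i\ge1$ and condition on $\mathcal P_1,\dots,\mathcal P_{i-1}$. Let $A(y)$ be the expectation defining $W_i$ with $B_iy_i$ replaced by a fixed $y\ge0$. The function $A$ does not depend on $\mathcal P_i$, and diminishing returns give $0\le A(y)\le A(0)$. Moreover,

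$$
W_{i-1}=(1-p)A(0)+p\,\mathbb E_{y\sim\nu_i}A(y),\qquad
W_i=(1-p)A(0)+\frac pM\sum_{y\in\mathcal P_i}A(y).
$$

By Hoeffding's inequality, $|W_i-W_{i-1}|\le pA(0)/(2k)$, except with probability at most $2e^{-M/(2k^2)}\le1/(kb)$.

Both numbers are at least $(1-p)A(0)$, and $p/(1-p)=e^h-1\le2h$. Outside the exceptional event, each is therefore at most $e^{h/k}$ times the other. A union bound over $i$ gives $\mathbb P(r\text{ is bad})\le1/b$.

Set $\xi_r=|\hat w_r-\bar w_r|+\mathbf 1\{r\text{ is bad}\}\,\partial_rF(x)$. The two claimed inequalities then hold in every coordinate. Each of the two parts of $\xi$ has expected squared norm at most $1/b$, so $\mathbb E\|\xi\|^2\le4/b$. ∎

### A.3 Proof of Lemma 3

**Comparison with the inner product.** Let $u,v\ge0$ have norm at most 1. Hölder's inequality gives $H(u,v)\le1$. We claim also that

$$
e^{-h}\big(\langle u,v\rangle-\tau\big)\le H(u,v)\le e^h\big(\langle u,v\rangle+\tau\big). \tag{5}
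$$

If $u_r\ge\tau v_r$, the $r$-th term of $H$ is at least $e^{-h}u_rv_r$. Otherwise $u_rv_r\le\tau v_r^2$. Summing gives the left inequality.

If $v_r\ge\tau u_r$, the $r$-th term is at most $e^hu_rv_r$. Otherwise it is at most $\tau^{1-\eta}u_r^2=e^h\tau u_r^2$. Summing gives the right inequality.

**One step.** Let $\Psi(u)=\max_{v\in\mathcal C}H(u,v)$, attained at $v$. We claim that for $0\le u'\le u$,

$$
\Psi(u')\le\Psi(u)^{1-\eta}H(u',v)^\eta. \tag{6}
$$

Take $v'\in\mathcal C$ and put $R=\{r:u_rv_r>0\}$. The function $s\mapsto H(u,(1-s)v+sv')$ on $[0,1]$ is maximal at $0$. A coordinate outside $R$ with $u_rv'_r>0$ would give it slope $+\infty$ there, so no such coordinate exists. The slope at $0$ is nonpositive, which means

$$
\sum_{r\in R}u_r^{1+\eta}v_r^{-\eta}v'_r\le\Psi(u).
$$

Hölder's inequality and $u'\le u$ now give

$$
H(u',v')=\sum_{r\in R}\big({u'_r}^{1+\eta}v_r^{-\eta}v'_r\big)^{1-\eta}\big({u'_r}^{1+\eta}v_r^{1-\eta}\big)^{\eta}\le\Psi(u)^{1-\eta}H(u',v)^\eta .
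$$

Maximizing over $v'$ proves (6).

**All steps.** Write $\Psi_t=\Psi(u_t)$, so that $1\ge\Psi_0\ge\dots\ge\Psi_K$. Suppose first that $\Psi_K\ge\tau$. By (6),

$$
H(u_{t+1},v_t)\ge\Psi_t(\Psi_{t+1}/\Psi_t)^{1/\eta}\ge\Psi_K(\Psi_{t+1}/\Psi_t)^{1/\eta}.
$$

The inequality of arithmetic and geometric means yields

$$
\frac1K\sum_tH(u_{t+1},v_t)\ge\Psi_K\Big(\frac{\Psi_K}{\Psi_0}\Big)^{1/(\eta K)}\ge\Psi_Ke^{-\ell^2/(hK)}\ge e^{-h}\Psi_K .
$$

If $\Psi_K<\tau$, the average is still nonnegative. In both cases it is at least $e^{-h}\Psi_K-\tau$. Apply the right side of (5) to each term of the average, and the left side to $\Psi_K\ge H(u_K,y)$. This gives the lemma. ∎

### A.4 Proof of Theorem 1

**Progress of one stage.** Let $\phi_j=\mathbb EF(S_j)$ and $\rho_j=OPT-\phi_j$, and let $x^*$ be optimal. Fix $j$ and define

$$
f(x)=\mathbb EF(x+S_{j-1}),\qquad w(x)=\mathbb E\nabla F(x+S_{j-1}).
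$$

These are deterministic functions, and they satisfy (2).

Consider one call to Stage$(j)$, and write $w_t=w(x_t)$. For the analysis only, draw one more estimate $\hat w_K$ at $x_K$ and set $u_K=u_{K-1}\wedge\hat w_K$. The pools at step $t$ are fresh, so Lemma 2 applies conditionally on $x_t$ and gives an error vector $\xi_t$. Put $\xi=\xi_0\vee\dots\vee\xi_K$. Then

$$
\mathbb E\|\xi\|\le\sqrt{4(K+1)/b}\le\tau .
$$

The vectors $w_t$ are nonincreasing, so the running minimum satisfies

$$
e^{-h}w_t-\xi\le u_t\le e^hw_t+\xi. \tag{7}
$$

Using (2), then (7), then Lemma 3, and then (7) again,

$$
\begin{aligned}
\frac{f(x_K)-f(0)}h&\ge\frac1K\sum_t\langle w_{t+1},v_t\rangle
\ge\frac{e^{-h}}K\sum_t\langle u_{t+1},v_t\rangle-\|\xi\|\\
&\ge e^{-4h}\langle u_K,x^*\rangle-3\tau-\|\xi\|
\ge e^{-5h}\langle w_K,x^*\rangle-3\tau-2\|\xi\| .
\end{aligned}
$$

By (2) and monotonicity, $\langle w_K,x^*\rangle\ge f(x_K+x^*)-f(x_K)\ge OPT-f(x_K)$.

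Let $\Gamma=\mathbb Ef(x_K)-f(0)\ge0$, and note that $f(0)=\phi_{j-1}$. Taking expectations and using $1+he^{-5h}\le e^h$ gives

$$
e^h\,\Gamma\ge h\big(e^{-5h}\rho_{j-1}-5\tau\big).
$$

The vector $hY_j$ has the law of $x_K$ and is independent of $S_{j-1}$. Hence $\phi_j-\phi_{j-1}=p\Gamma\ge he^{-h}\Gamma$. Since $h^2=1/k$,

$$
\rho_j\le\Big(1-\frac{e^{-7h}}k\Big)\rho_{j-1}+\frac{5\tau}k .
$$

Starting from $\rho_0\le OPT$, we obtain

$$
\rho_k\le\exp(-e^{-7h})\,OPT+5\tau\le(1/e+7h)\,OPT+5\tau .
$$

Thus $\phi_k\ge\beta$.

**Value of the average.** For laws $\mu_1,\dots,\mu_k$ on $\mathcal C$, let $U(\mu_1,\dots,\mu_k)=\mathbb EF(h\sum_jB_jy_j)$, with independent $y_j\sim\mu_j$ and $B_j\sim\mathrm{Bernoulli}(p)$. Lemma 1 with $V_j=hy_j$ and $\lambda=h$ gives

$$
F\Big(\frac1k\sum_j\mathbb E_{\mu_j}y_j\Big)\ge U(\mu_1,\dots,\mu_k). \tag{8}
$$

We have $\bar x=\frac1k\sum_j\mathbb EY_j$, which does not depend on $N$. Taking $\mu_j=\nu_j$ in (8) gives $F(\bar x)\ge\phi_k\ge\beta$.

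Next take $\mu_j=\hat\nu_j$, the empirical law of the $N$ top-level calls to Stage$(j)$. Then (8) gives $F(X)\ge\hat U:=U(\hat\nu_1,\dots,\hat\nu_k)$. The function $U$ is affine in each argument and the $\hat\nu_j$ are independent, so $\mathbb E\hat U=\phi_k$.

We use McDiarmid's inequality. If changing any one of $n$ independent variables changes a function by at most $c$, then a one-sided deviation of $s$ from its mean has probability at most $\exp(-2s^2/(nc^2))$.

By (3), $F(x+hy)-F(x)\in[0,OPT]$ for all $x\ge0$ and $y\in\mathcal C$. Changing one of the $kN$ outputs therefore changes $\hat U$ by at most $p\,OPT/N\le h\,OPT/N$. So, with probability at least $1-\delta/2$,

$$
F(X)\ge\hat U\ge\beta-OPT\sqrt{\log(2/\delta)/(2N)} .
$$

**Distance to the mean.** The output $X$ averages $kN$ independent nonnegative vectors of norm at most 1. Thus $\mathbb E\|X-\bar x\|\le(kN)^{-1/2}$, and changing one vector moves $X$ by at most $\sqrt2/(kN)$. McDiarmid's inequality gives the stated distance bound with probability at least $1-\delta/2$.

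**Number of queries.** Let $Q_j$ be the total cost of one call to each of Stage$(1),\dots,$ Stage$(j)$. Then $Q_0=0$ and $Q_j=Q_{j-1}+K(b+MQ_{j-1})$. Hence $Q_k=\frac bM\big((1+KM)^k-1\big)$, and BCG makes $NQ_k$ queries. ∎

### A.5 Proof of Theorem 2

Let $d=\lceil4/\alpha\rceil\le5/\alpha$, $\mathcal X=[0,1]^d$, $\mathcal C=\Delta_d$ and $D=1$. For $\theta$ on an edge of $\Delta_d$, take $F_\theta(x)=\langle\theta,x\rangle$. The oracle returns a draw from $\mathcal N(\theta,s^2I)$, where $s^2=\kappa^2/(8d)$. Then $OPT\ge1/2$ and $\mathbb E\|g\|^2\le1+\kappa^2/8\le\kappa^2/4$. All these instances are admissible with $G=\kappa/2$.

Suppose an algorithm with $T$ queries is reproducible on them, with centers $\bar x(\theta)$. For $\theta=e_1$, some $x\in\Delta_d$ within $\gamma$ of $\bar x(e_1)$ has $x_1\ge\alpha$. Choose $r$ with $x_r\le1/d\le\alpha/4$, so that $r\neq1$. For $\theta=e_r$, some $x'$ within $\gamma$ of $\bar x(e_r)$ has $x'_r\ge\alpha$. Therefore

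$$
\|\bar x(e_1)-\bar x(e_r)\|\ge3\alpha/4-2\gamma\ge\alpha/2 .
$$

Cut the edge from $e_1$ to $e_r$ into $J=\lfloor\alpha/(5\gamma)\rfloor\ge\alpha/(10\gamma)$ equal pieces. Some piece has endpoints $\theta,\theta'$ whose centers are more than $2\gamma$ apart. Checking whether $\|X-\bar x(\theta)\|\le\gamma$ then tests $\theta$ against $\theta'$, with both error probabilities at most $\delta$.

The Kullback–Leibler divergence between the two laws of $T$ oracle answers is $T/(J^2s^2)$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence

$$
T\ge J^2s^2\log\frac1{4\delta}\ge\frac{\alpha^3\kappa^2}{4000\,\gamma^2}\log\frac1{4\delta}. \qquad∎
$$

### A.6 Proof of Theorem 3

Let $W_r=\theta_rX_r$ and $m(\theta)=\mathbb E_\theta W$.

**Continuity.** Fix $\theta$ and $\zeta>0$. Choose $n$ so that, under $\theta$, the algorithm makes more than $n$ queries with probability at most $\zeta$. Couple the runs under $\theta$ and $\theta'$ by giving them the same internal randomness and maximally coupling their samples. The first $n$ samples differ with probability at most $n\|\theta-\theta'\|_1$. So the outputs differ with probability at most $\zeta+n\|\theta-\theta'\|_1$. It follows that $m$ is continuous.

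**A balanced instance.** We use the Knaster–Kuratowski–Mazurkiewicz lemma. It states that closed sets $A_1,\dots,A_d\subseteq\Delta_d$ have a common point if every $\lambda\in\Delta_d$ lies in some $A_r$ with $\lambda_r>0$.

Put $\theta(\lambda)=\lambda/\max_r\lambda_r$. Let $A_r$ be the closed set of $\lambda$ at which the $r$-th coordinate of $m(\theta(\lambda))$ is a largest one. We have $m\ge0$, and $m_r=0$ whenever $\lambda_r=0$, so the hypothesis holds. There is thus a $\theta$ at which all coordinates of $m$ are equal. Since $\sum_rW_r\le1$, this instance has

$$
\|m\|^2\le1/d. \tag{9}
$$

**Value forces a large norm.** For $w\in[0,1]$ we have $0\le e^{-w}-(1-w)\le w^2/2$. Replacing the factors of $\prod_r(1-W_r)$ by $e^{-W_r}$ one at a time gives

$$
F_\theta(X)\le1-e^{-\sum_rW_r}+\tfrac12\|W\|^2\le1-\frac1e+\tfrac12\|W\|^2. \tag{10}
$$

By (9) and $\theta_r\le1$,

$$
\mathbb E\|W\|^2=\|m\|^2+\mathbb E\|W-m\|^2\le1/d+\mathbb E\|X-\mathbb EX\|^2 .
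$$

Together with (10), this proves the first claim.

**Good outputs are spread out.** Let $\pi$ be the probability of the event in the second claim, and take an independent second run with vectors $X'$ and $W'$. Suppose both runs lie in that event. By (10), $\|W\|^2$ and $\|W'\|^2$ are at least $2\epsilon$. Also $\|W-W'\|^2\le\|X-X'\|^2\le2\epsilon$. Hence $\langle W,W'\rangle\ge\epsilon$.

This inner product is always nonnegative, so

$$
\pi^2\epsilon\le\mathbb E\langle W,W'\rangle=\|m\|^2\le1/d .
$$

This is the second claim. For $d=\lceil5/\epsilon\rceil$ it gives $\pi<1/2$, which proves the last one. ∎
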